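# A Multivariate Poisson INGARCH Process With the Full Open Range of Conditional Correlation and a Dependence-Robust Likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract.** In every dimension $d\ge2$ we construct a linear INGARCH(1,1) model with Poisson conditional margins whose dependence parameter varies freely in $\mathbb R^{d(d-1)/2}$. At each value of the conditional means, its conditional correlation matrices fill the whole interior of the set that distributions with these margins can produce. A stationary version exists if and only if the sum of the two feedback matrices has spectral radius below one, and it is then unique and ergodic. We study conditional maximum likelihood on a compact parameter set, with an interior and identifiable true value. The estimator of the dynamic parameters is $\sqrt n$-consistent for every stationary ergodic process with the assumed conditional margins, whatever its contemporaneous dependence. It is asymptotically normal if the best-fitting dependence parameter is unique. When the model is correct, all estimators are jointly asymptotically normal, with the inverse Fisher information as covariance. The likelihood has no closed form, and we control it through a variance inequality for additive functions.

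**Keywords:** Asymptotics; Cross-correlation; Entropic optimal transport; Misspecification; Multivariate count time series.

## 1 Introduction

Counts of infections, crimes or transactions are usually recorded for several units at once. These counts move together even after their common past is taken into account, so a model has to describe both serial and contemporaneous dependence. Models built from thinning operators (Latour, 1997) or latent factors (Jung et al., 2011) do this at the price of a likelihood involving convolutions or integrals over hidden paths.

In the INteger-valued GARCH (INGARCH) approach (Ferland et al., 2006; Fokianos et al., 2009), the conditional means follow an observed recursion. The remaining question is which joint distribution to attach to these means. Liu (2012) used the common-shock bivariate Poisson law, and Cui and Zhu (2018) a Sarmanov law. Piancastelli, Barreto-Souza and Ombao (2020) pointed out two defects of these choices: the range of correlation is narrow, and the admissible values of the dependence parameter depend on the means. Their bivariate conditional Poisson (BCP) model has a real dependence parameter and a broader range. It treats the two series asymmetrically, its second margin is not Poisson, and its extension to $d>2$ was left open.

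Copula models exist in any dimension (Fokianos et al., 2020; Debaly and Truquet, 2021). In those papers the dynamics are estimated as if the components were conditionally independent. This discards information, but a joint likelihood with the wrong dependence can be inconsistent even for the marginal parameters (Prokhorov and Schmidt, 2009; Medovikov et al., 2024).

We show that one model can have the full open range of correlation and also avoid this choice between efficiency and robustness. The *entropic Poisson* (EP) INGARCH process has Poisson conditional margins and an unrestricted dependence parameter $\Phi\in\mathbb R^{d(d-1)/2}$. We prove the following.

1. For each vector of conditional means, every correlation matrix in the interior of the feasible set is attained by some $\Phi$. For fixed $\Phi$ the correlation matrix converges as all means grow, and every positive definite correlation matrix is such a limit (Theorem 2.3).
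2. With positive intercepts and non-negative feedback matrices $A,B$, the condition $\rho(A+B)<1$ on the spectral radius is necessary and sufficient for stationarity. It also gives uniqueness and ergodicity (Theorem 2.6).
3. Suppose that the data are stationary and ergodic with correctly specified conditional margins. Under compactness, interiority and identifiability assumptions, the conditional maximum likelihood (CML) estimator of the dynamics is $\sqrt n$-consistent for arbitrary contemporaneous dependence. It is asymptotically normal when the best-fitting $\Phi$ is unique, and it attains the inverse Fisher information when the model is correct (Theorem 3.4).

We know of no earlier count time series model with these properties together.

Several ingredients are known. Our baseline law is an information projection (Csiszár, 1975) of the kind used for discrete data by Geenens (2020). It is a minimum information dependence model in the sense of Sei and Yano (2024). They prove existence, uniqueness and parameter orthogonality for such models and give a bivariate Poisson example. Their consistency theory concerns the dependence parameter for independent observations on totally bounded spaces. Square-root interactions between counts appear in Inouye et al. (2016), without the constraint on the margins. For binary responses, Fitzmaurice and Laird (1993) observed that an odds-ratio parameterization protects the estimates of marginal means.

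The main difficulty is to control the score, since both the counts and their conditional means are unbounded. The smoothness theorem of Carlier and Laborde (2020) for such projections assumes a bounded interaction. The results of Eckstein and Nutz (2022) allow unbounded interactions, but give Hölder continuity of the law rather than bounds on its score. We choose an interaction for which the Fisher information is at most $\exp(C\sqrt{1+|\lambda|})$ at mean vector $\lambda$. This growth is slow enough to be integrated against the stationary law.

Section 2 defines the process, establishes its range and stability, and compares it with existing models. Section 3 treats inference, and Section 4 concludes.

## 2 Entropic Poisson INGARCH process

Let $\mathbb N=\{0,1,\dots\}$. We write $|\cdot|$ for the sum of the absolute values of the entries and $\|\cdot\|$ for the Euclidean norm. Let $\pi_\mu$ be the Poisson probability function with mean $\mu$. For $\lambda\in(0,\infty)^d$, put $\pi_\lambda(y)=\prod_i\pi_{\lambda_i}(y_i)$ and $\Lambda=1+|\lambda|$, and let $\mathcal C(\lambda)$ be the set of laws on $\mathbb N^d$ with margins $\pi_{\lambda_1},\dots,\pi_{\lambda_d}$. A function of the form $\sum_if_i(y_i)$ is called *additive*. KL denotes Kullback–Leibler divergence.

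For $\Phi=(\phi_{ij})_{i<j}$, with the convention $\phi_{ji}=\phi_{ij}$, define
$$
\kappa=\frac1{1+\|\Phi\|^2},\qquad g(y)=\frac{y}{\sqrt{1-\kappa+\kappa y}},\qquad c_\Phi(y)=\sum_{i<j}\phi_{ij}\,g(y_i)g(y_j),
$$
where $g(0)=0$. Then $g(1)=1$ and $0<g'(y)\le(\kappa y)^{-1/2}$. Hence
$$
|g(y)-g(x)|\le2\kappa^{-1/2}|\sqrt y-\sqrt x|\quad(x,y\ge0),\qquad 0\le y-g(y)\le\kappa y^2/2\quad(y\in\mathbb N).\tag{1}
$$
The first bound will give regularity and the second will give the range. The function $c_\Phi$ and each of its derivatives in $\Phi$ are $O(1+|y|)$, locally uniformly in $\Phi$.

The distribution $\mathrm{EP}(\lambda,\Phi)$ is the member of $\mathcal C(\lambda)$ of the form
$$
p(y;\lambda,\Phi)=\pi_\lambda(y)\exp\Big\{c_\Phi(y)-\sum_{i=1}^db_i(y_i)\Big\}.\tag{2}
$$
The $b_i$ are required to be integrable under $\pi_{\lambda_i}$, and are normalized to have equal means.

In the estimates below, $\lambda\in[a,\infty)^d$ for a fixed $a>0$, and $\Phi$ lies in a fixed closed ball $K$. The constant $C$ may change from line to line. It depends on $d$, $a$, $K$ and the order of differentiation, but not on $\lambda$. Derivatives are taken in $(\lambda,\Phi)$.

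**Theorem 2.1.** *For every $(\lambda,\Phi)$ the law (2) exists and is unique. Each $b_i(y)$ is infinitely differentiable in $(\lambda,\Phi)$. For all $y\in\mathbb N$ and every multi-index $\alpha$,*
$$
|b_i(y)|\le C(y+\Lambda),\qquad|\partial^\alpha b_i(y)|\le e^{C(y+\Lambda)},\tag{3}
$$
$$
\sum_y\pi_{\lambda_i}(y)\,|\nabla b_i(y)|^2\le e^{C\sqrt\Lambda}.\tag{4}
$$

The key step is to show that the terms of an additive function cannot cancel too strongly. Below, $y\wedge N$ is the coordinatewise minimum.

**Lemma 2.2.** *Let $1\le N\le\infty$, and let $p\in\mathcal C(\lambda)$ have the form (2) with $c_\Phi(y\wedge N)$ in place of $c_\Phi(y)$. For square-integrable $f_1,\dots,f_d$,*
$$
\sum_i\operatorname{Var}f_i(Y_i)\le e^{C\sqrt\Lambda}\operatorname{Var}_p\Big\{\sum_if_i(Y_i)\Big\},
$$
*where $C$ does not depend on $N$.*

*Proof.* Write $g$ for $g(\cdot\wedge N)$, which still satisfies the first bound in (1). Let $F=\sum_jf_j$, and assume without loss of generality that $E_pF=0$. Fix $i$ and put $\mu=\lambda_i$, $\pi=\pi_\mu$ and $f=f_i$.

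*Step 1: neighbouring conditional laws.* Let $p_y$ be the law of the other coordinates $z$ given $Y_i=y$. As a function of $z$, it is proportional to a fixed weight times $\exp\{g(y)T(z)\}$, where
$$T(z)=\sum_{j\ne i}\phi_{ij}\{g(z_j)-g(\lambda_j)\}.$$
With $\tau(y)=E_p(T\mid Y_i=y)$, it follows that
$$
\mathrm{KL}(p_y|p_x)+\mathrm{KL}(p_x|p_y)=\{g(y)-g(x)\}\{\tau(y)-\tau(x)\}.
$$

Chernoff's bound and the inequality $u\log(u/v)-u+v\ge(\sqrt u-\sqrt v)^2$ give $P(|\sqrt{Y_j}-\sqrt{\lambda_j}|>r)\le2e^{-r^2}$. Thus $E\exp\{(\sqrt{Y_j}-\sqrt{\lambda_j})^2/2\}\le3$. By (1) and convexity, $E_p\exp(T^2/C)\le3$. The conditional Jensen inequality then gives
$$
\tau(y)^2\le C\log\{3/\pi(y)\}\le C\{\Lambda+y\log(2+y)\}.
$$
If $|x-y|=1$, then $|g(y)-g(x)|\le C(1+y)^{-1/2}$. Therefore
$$
\mathrm{KL}(p_y|p_x)\le\chi(y):=C\big\{\sqrt\Lambda+\sqrt{\log(2+y)}\big\}.
$$

*Step 2: increments of $f$.* Under $p_y$, the negative part of $\log(p_y/p_x)$ has mean at most one. By Markov's inequality, the set $\{z:p_y(z)\le e^{2\chi(y)+2}p_x(z)\}$ has $p_y$-probability at least $1/2$. For every $z$ we have $f(y)-f(x)=F(y,z)-F(x,z)$. Squaring and integrating over that set gives
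$$
\{f(y)-f(x)\}^2\le4E_p(F^2\mid Y_i=y)+4e^{2\chi(y)+2}E_p(F^2\mid Y_i=x).
$$

Let $m=\lfloor\mu\rfloor$, let $y^{(k)}$ be the point $k$ steps from $y$ towards $m$, and put $\Delta(y)=f(y)-f(y^{(1)})$ for $y\ne m$. We have $\pi(y)/\pi(y^{(1)})\le(1+\mu)/(1+y)$, and each integer equals $y^{(1)}$ for at most two values of $y$. Since $\exp\{C\sqrt{\log(2+y)}\}/(1+y)$ is bounded,
$$
\sum_{y\ne m}\pi(y)\Delta(y)^2\le e^{C\sqrt\Lambda}E_pF^2.\tag{5}
$$

*Step 3: summation.* We have $f(y)-f(m)=\sum_{0\le k<|y-m|}\Delta(y^{(k)})$. For such $k$,
$$\pi(y)/\pi(y^{(k)})\le\min(1,2^{2\mu-k}).$$
Indeed, this ratio is a product of $k$ factors, each at most one. If $y<m$, then $k<\mu$. If $y>m$, the factors are $\mu/j$ for distinct positive integers $j$, and at most $2\mu$ of them exceed $1/2$.

The map $y\mapsto y^{(k)}$ is injective on $\{|y-m|>k\}$. By Minkowski's inequality, the $L^2(\pi)$ norm of $f-f(m)$ is therefore at most $\sum_k\min(1,2^{\mu-k/2})\le C\Lambda$ times that of $\Delta$. Now apply (5) and sum over $i$. ∎

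*Proof of Theorem 2.1.* We first replace $c_\Phi$ by $c(y)=c_\Phi(y\wedge N)$ with $N$ finite. On $\{0,\dots,N\}^d$, take as base measure $e^c$ times the law of $Y\wedge N$ under $\pi_\lambda$. Consider the exponential family with statistics $1\{y_i=k\}$, $1\le i\le d$, $1\le k\le N$. The margins of $Y\wedge N$ are strictly positive, so they form an interior point of its mean space. This gives functions $b_i$, depending only on $y\wedge N$, for which (2) lies in $\mathcal C(\lambda)$. They are smooth in $(\lambda,\Phi)$ by the implicit function theorem. We prove (3) and (4) uniformly in $N$.

*The first bound in (3).* Let $\beta=\sum_iEb_i(Y_i)$. Non-negativity of $\mathrm{KL}(\pi_\lambda|p)$ and $\mathrm{KL}(p|\pi_\lambda)$ gives $E_{\pi_\lambda}c\le\beta\le E_pc$. Hence $|Eb_i|=|\beta|/d\le C\Lambda$. The constraint on the $i$th margin reads
$$
e^{b_i(y)}=E_{\pi_\lambda}\Big[\exp\Big\{c-\sum_{j\ne i}b_j\Big\}\Bigm|Y_i=y\Big].
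$$
Jensen's inequality gives $b_i(y)\ge-C(y+\Lambda)$. Inserting these lower bounds on the right gives the matching upper bound. In particular $p(y)\le\pi_\lambda(y)e^{C(|y|+\Lambda)}$, so by Cauchy–Schwarz every function $h$ satisfies
$$
|E_p(h\mid Y_i=y)|\le e^{C(y+\Lambda)}E_{\pi_\lambda}(h^2\mid Y_i=y)^{1/2}.\tag{6}
$$

*Derivatives.* Let $|\alpha|\ge1$, $w_i=\partial^\alpha b_i$ and $w=\sum_iw_i$. Then
$$\partial^\alpha p/p=\partial^\alpha(\log\pi_\lambda+c)-w+R_\alpha,$$
where $R_\alpha$ is a polynomial in lower-order derivatives of $\log p$ and vanishes if $|\alpha|=1$. Differentiating the marginal constraints gives $E_p(w\mid Y_i)=u_i(Y_i)$, where
$$
u_i=E_p\{\partial^\alpha(\log\pi_\lambda+c)+R_\alpha\mid Y_i\}-\partial^\alpha\pi_{\lambda_i}/\pi_{\lambda_i}.
$$
Since $\operatorname{Var}_pw=\sum_i\operatorname{Cov}(u_i,w_i)$, Lemma 2.2 and Cauchy–Schwarz give $\sum_i\operatorname{Var}w_i\le e^{C\sqrt\Lambda}\sum_iEu_i^2$.

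For the means, note that $\sum_iEw_i=Eu_1$. Differentiating the normalization shows that $Ew_i+r_i$ does not depend on $i$, where $r_i=\partial^\alpha(Eb_i)-Ew_i$. By the Leibniz rule, $r_i$ involves only derivatives of $b_i$ of order below $|\alpha|$. Consequently
$$
Ew_i^2\le e^{C\sqrt\Lambda}\sum_j(Eu_j^2+r_j^2).\tag{7}
$$

If $|\alpha|=1$, the sum in (7) is at most $C\Lambda^2$, which proves (4). For general $\alpha$, induction on $|\alpha|$ and (6) give $|u_j(y)|\le e^{C(y+\Lambda)}$ and $|r_j|\le e^{C\Lambda}$. Hence $Ew_j^2\le e^{C\Lambda}$. Applying (6) to the identity $w_i=u_i-\sum_{j\ne i}E_p(w_j\mid Y_i)$ gives the second bound in (3) and closes the induction.

*Passage to the limit.* By Arzelà–Ascoli and a diagonal argument, the $b_i(y)$ and all their derivatives converge locally uniformly along a subsequence $N\to\infty$. The margins and the normalization are preserved by dominated convergence. The bounds (3) persist, and so does (4) by Fatou's lemma.

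Finally, if $p$ and $p'$ are two solutions, then $\log(p/p')$ is additive with integrable terms. It therefore has the same mean under both laws, so $\mathrm{KL}(p|p')=-\mathrm{KL}(p'|p)$ and $p=p'$. ∎

We record some consequences. By (3) we may differentiate under sums, so
$$
E_p(\nabla\log p\mid Y_i)=\nabla\log\pi_{\lambda_i}(Y_i).\tag{8}
$$
By (4), $\sum_y|\nabla p(y)|\le e^{C\sqrt\Lambda}$. Hence
$$
\sum_y|p(y;\lambda,\Phi)-p(y;\lambda',\Phi)|\le e^{C\sqrt{1+|\lambda|+|\lambda'|}}\,|\lambda-\lambda'|.\tag{9}
$$
For $Q\in\mathcal C(\lambda)$, (2) gives
$$
E_Qc_\Phi-\mathrm{KL}(Q|\pi_\lambda)=\sum_iEb_i(Y_i)-\mathrm{KL}(Q|p),\tag{10}
$$
so $p$ maximizes the left side over $\mathcal C(\lambda)$. Lastly, with $e_i$ the unit vectors,
$$
\phi_{ij}=\log\frac{p(e_i+e_j)\,p(0)}{p(e_i)\,p(e_j)}.\tag{11}
$$

Let $\mathcal R(\lambda)\subset\mathbb R^{d(d-1)/2}$ be the convex set of Pearson correlation matrices of laws in $\mathcal C(\lambda)$. No model with these Poisson margins can go outside it.

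**Theorem 2.3.** *(a) For every $\lambda\in(0,\infty)^d$, the correlation matrices of $\mathrm{EP}(\lambda,\Phi)$, $\Phi\in\mathbb R^{d(d-1)/2}$, form exactly the interior of $\mathcal R(\lambda)$.*

*(b) For fixed $\Phi$, as $\min_i\lambda_i\to\infty$, the correlation matrix converges to the unique positive definite correlation matrix $R$ with $(R^{-1})_{ij}=-\phi_{ij}/(4\kappa)$ for $i\ne j$. Every positive definite correlation matrix arises from exactly one $\Phi$.*

*Proof.* (a) Put $M(Q)=(E_QY_iY_j)_{i<j}$. This is an invertible affine function of the correlations, so it suffices to consider $\mathcal M=M(\mathcal C(\lambda))$. Write $p_\Phi=p(\cdot;\lambda,\Phi)$.

Add a small mass of either sign to $p_\Phi$ at $0$ and $e_i+e_j$, and subtract it at $e_i$ and $e_j$. This preserves the margins and changes only the $(i,j)$ coordinate of $M$. Since $\mathcal M$ is convex, $M(p_\Phi)$ is an interior point.

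For the converse, let $C_\lambda$ denote constants depending only on $\lambda$. The second bound in (1) gives, for all $Q\in\mathcal C(\lambda)$,
$$|E_Qc_\Phi-\Phi^\top M(Q)|\le C_\lambda\kappa\|\Phi\|\le C_\lambda.$$
Also, $\mathrm{KL}(Q|\pi_\lambda)$ is at most the sum of the marginal entropies. Thus (10) implies
$$
\Phi^\top M(p_\Phi)\ge\sup_{Q\in\mathcal C(\lambda)}\Phi^\top M(Q)-C_\lambda .
$$
If $\mathcal M$ contains the ball of radius $\varepsilon$ about $x$, then $\Phi^\top\{M(p_\Phi)-x\}\ge\varepsilon\|\Phi\|-C_\lambda$. The continuous vector field $\Phi\mapsto M(p_\Phi)-x$ therefore points outwards on a large sphere. By Brouwer's theorem it has a zero.

(b) Let $Z_i=2\sqrt\kappa\{g(Y_i)-g(\lambda_i)\}$. These variables are uniformly sub-Gaussian, by (1) and Step 1 of Lemma 2.2. Since $2\sqrt{\kappa y}\,g'(y)\to1$, we have $Z_i-(Y_i-\lambda_i)/\sqrt{\lambda_i}\to0$ in $L^2$. Hence the law of $Z_i$ tends to $N(0,1)$ in the Wasserstein distance $W_2$.

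Up to an additive function, $c_\Phi(Y)=\sum_{i<j}\phi_{ij}Z_iZ_j/(4\kappa)$. By (10), the law of $Z$ solves the entropic transport problem for this interaction. Theorem 3.7(i) of Eckstein and Nutz (2022) states that, for a continuous non-negative cost of at most quadratic growth, $W_2$-convergence of the margins implies $W_2$-convergence of the entropic optimizers. Our cost is minus the interaction. It becomes non-negative on adding a multiple of $\|z\|^2$, which does not change the optimizers.

Gaussian laws maximize entropy for a given covariance. The optimizer with standard normal margins is therefore $N(0,R)$, where $R$ maximizes the strictly concave function
$$\frac1{4\kappa}\sum_{i<j}\phi_{ij}R_{ij}+\frac12\log\det R$$
over correlation matrices. Its first-order conditions are the stated equations (cf. Dempster, 1972). The last assertion holds because $\Phi\mapsto\Phi/\kappa=(1+\|\Phi\|^2)\Phi$ is a bijection. ∎

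**Definition 2.4.** Let $\omega\in(0,\infty)^d$, and let $A,B$ be $d\times d$ matrices with non-negative entries. Suppose that
$$
\lambda_t=\omega+A\lambda_{t-1}+BY_{t-1},\tag{12}
$$
and let $\mathcal F_t=\sigma(Y_s,\lambda_{s+1}:s\le t)$. We call $\{(Y_t,\lambda_t)\}$ a *Poisson-margin process* if the law of $Y_t$ given $\mathcal F_{t-1}$ belongs to $\mathcal C(\lambda_t)$. We call it an *EP-INGARCH(1,1) process* if this law is $\mathrm{EP}(\lambda_t,\Phi)$.

In a Poisson-margin process, the contemporaneous dependence may be any function of the past.

### 2.1 Stability theory

From here on, constants may also depend on the parameters of (12). Stationary processes are indexed by $\mathbb Z$.

**Lemma 2.5.** *A stationary Poisson-margin process must have $\rho(A+B)<1$. It then satisfies $Ee^{\delta|Y_t|}<\infty$ for some $\delta>0$.*

*Proof.* Write $\rho=\rho(A+B)$. If $\rho\ge1$, take a non-zero $v\ge0$ with $v^\top(A+B)=\rho v^\top$. If $\rho<1$, take $v>0$ with $v^\top(A+B)\le rv^\top$ for some $r<1$. Put $X_t=v^\top\lambda_t$ and $u=B^\top v$, so that $u\le Cv$ in both cases. Hölder's inequality gives
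$$E(e^{su^\top Y_t}\mid\mathcal F_{t-1})\le\exp\Big\{\sum_j\lambda_{jt}(e^{dsu_j}-1)/d\Big\}.$$
Hence, for $|s|\le1$,
$$
E(e^{sX_{t+1}}\mid\mathcal F_{t-1})\le\exp\{sv^\top\omega+sv^\top(A+B)\lambda_t+Cs^2X_t\}.\tag{13}
$$

Suppose that $\rho\ge1$, and let $L(s)=Ee^{-sX_t}$. By (13), $L(s)\le e^{-sv^\top\omega}L(s-Cs^2)$ for small $s>0$. Started at a small $s_0>0$, the sequence $s_{k+1}=s_k-Cs_k^2$ is positive and has infinite sum. Iteration gives $L(s_0)=0$, which is impossible.

Now let $\rho<1$, and fix $s\in(0,1]$ with $r_1=r+Cs<1$. Iterating (13), which does not require stationarity, gives
$$
E(e^{sX_{t+k}}\mid\mathcal F_{t-1})\le C\exp(sr_1^kX_t).\tag{14}
$$
Under stationarity, $E(e^{sX_t}\wedge N)\le E\{N\wedge C\exp(sr_1^kX_t)\}$. Letting $k\to\infty$ and then $N\to\infty$ shows that $Ee^{sX_t}\le C$. One more application of Hölder's inequality gives the claim for $Y_t$. ∎

**Theorem 2.6.** *For every $\Phi$, the EP-INGARCH(1,1) process has a stationary version if and only if $\rho(A+B)<1$. This version is unique in law and ergodic.*

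*Proof.* Necessity follows from Lemma 2.5. Let $\rho(A+B)<1$, so that $\rho(A)<1$ as well. The chain $\{\lambda_t\}$ on $[\min_i\omega_i,\infty)^d$ is Feller by (9) and tight by (14). It therefore has an invariant law.

Let $P_x$ be the law of $(Y_t)_{t\ge0}$ when $\lambda_0=x$. Couple the chains started at $x$ and $x'$ maximally at each step. While their counts agree, their intensities differ by $A^t(x-x')$. For $x,x'$ in a bounded set, (9) and (14) give
$$
\|P_x-P_{x'}\|_{TV}\le\sum_{t\ge0}E_x\big(e^{C\sqrt{1+|\lambda_t|}}\big)\,|A^t(x-x')|\le C|x-x'|.\tag{15}
$$

Let $\nu$ be an ergodic invariant law. Let $S_\nu$ be the set of count sequences along which the empirical distribution of the intensities (12) converges weakly to $\nu$. This set does not depend on the initial intensity, because $A^t\to0$. The ergodic theorem gives $P_x(S_\nu)=1$ for $\nu$-almost every $x$. By (15), this extends to the support of $\nu$.

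Since $p(0;x,\Phi)>0$, the support is mapped into itself by $x\mapsto\omega+Ax$. Being closed, it contains $x_*=(I-A)^{-1}\omega$. Thus $P_{x_*}(S_\nu)=1$ for every ergodic $\nu$. The sets $S_\nu$ are disjoint, so there is only one such $\nu$. Uniqueness and ergodicity follow from the ergodic decomposition. ∎

**Remark 2.7.** This is an asymptotic coupling argument in the manner of Hairer et al. (2011) and Douc et al. (2013). Debaly and Truquet (2019, 2021) obtain the same spectral condition for copula models by contraction. We do not use the e-chain argument of Piancastelli et al. (2020), because its step $|ab-cd|\le|a-c|\max(b,d)$ fails when $a=c>0$ and $b\ne d$.

### 2.2 Existing multivariate INGARCH models and their limitations

In the model of Liu (2012), the conditional covariance is a non-negative constant, so the correlation vanishes as the means grow. For the BCP law with $\phi\ne0$, the correlation formula of Piancastelli et al. (2020) gives
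$$\mathrm{corr}^2\le \frac{x}{e^x-1},\qquad x=\lambda_1(e^\phi-1)^2.$$
For fixed $\phi$, the correlation therefore vanishes exponentially fast in $\lambda_1$. Theorem 2.3(b) shows that the EP correlation persists at high levels.

The Gaussian copula can miss feasible correlation matrices (Ghosh and Henderson, 2002). With Poisson margins this happens already for $d=3$. Let all means equal $\mu$, and let $U,V,U',V'$ be independent Poisson variables with mean $\mu/2$. The vector $(U+V,U+U',V+V')$ has correlations $(R_{12},R_{13},R_{23})=(0.5,0.5,0)$. The origin is interior to $\mathcal R(\lambda)$, so $(0.4,0.4,0)$ is interior too, and the EP family attains it for every $\mu$.

Under a Gaussian copula, $R_{23}=0$ forces the corresponding latent correlation to vanish. The other two latent correlations must be positive, and one of them, say for the pair $(1,2)$, is then at most $2^{-1/2}<3/4$. Gaussian hypercontractivity gives $EY_1Y_2\le(EY_1^{7/4})^{8/7}=o(\mu)$ as $\mu\to0$. Hence $R_{12}=0.4$ is impossible for small $\mu$.

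## 3 Statistical inference and asymptotic results

Let $\theta$ collect $\omega$ and those entries of $A$ and $B$ that are not fixed at zero. It ranges over a compact set $\Theta$ on which $\omega>0$, $A,B\ge0$ and $\rho(A)<1$. The parameter $\Phi$ ranges over a closed ball $K$, possibly a single point. Write $\xi=(\theta,\Phi)$.

Given $Y_1,\dots,Y_n$, compute $\tilde\lambda_t(\theta)$ from (12) with a fixed positive $\tilde\lambda_1$. The CML estimator $\hat\xi=(\hat\theta,\hat\Phi)$ maximizes
$$\sum_{t=1}^n\log p(Y_t;\tilde\lambda_t(\theta),\Phi)$$
over $\Theta\times K$. The stationary counterparts of these quantities are
$$
\lambda_t(\theta)=\sum_{k\ge0}A^k(\omega+BY_{t-1-k}),\qquad p_t(y;\xi)=p(y;\lambda_t(\theta),\Phi),\qquad\ell_t(\xi)=\log p_t(Y_t;\xi).
$$
Let $s_t(y;\xi)=\nabla_\xi\log p_t(y;\xi)$, and let $s_t^\theta$ be its $\theta$-part. Since $c_\Phi$ does not involve $\lambda$, the function $s_t^\theta$ is additive in $y$.

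**Assumption 3.1.** The data come from a stationary ergodic Poisson-margin process whose parameter $\theta_0$ is interior to $\Theta$.

**Assumption 3.2.** If $\lambda_t(\theta)=\lambda_t(\theta_0)$ almost surely, then $\theta=\theta_0$. If $D_tu=0$ almost surely for a fixed vector $u$, where $D_t=\partial\lambda_t(\theta_0)/\partial\theta^\top$, then $u=0$.

**Remark 3.3.** Assumption 3.2 holds if $A$ is restricted to be diagonal, no row of $B_0$ vanishes, and $\operatorname{Var}(Y_t\mid\mathcal F_{t-1})$ is non-singular, as it is under the EP model. Indeed, successive conditioning shows that an almost sure linear relation among $1,Y_{t-1},Y_{t-2},\dots$ is trivial. The coefficients of $Y_{t-1}$, $Y_{t-2}$ and $1$ then identify $B$, $A$ and $\omega$ in turn. The same argument applies to the derivatives.

Let $\mathcal I(\lambda,\Phi)$ be the Fisher information for $\lambda$ in $\mathrm{EP}(\lambda,\Phi)$, and define
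$$
J(\Phi)=E\{D_t^\top\mathcal I(\lambda_t,\Phi)D_t\},\qquad V(\Phi)=\operatorname{Var}\,s_t^\theta(Y_t;\theta_0,\Phi).
$$

**Theorem 3.4.** *Under Assumptions 3.1 and 3.2, $J(\Phi)$ and $V(\Phi)$ are finite, $J(\Phi)$ is positive definite, and the following hold.*

*(a) $\hat\theta\to\theta_0$ almost surely, and $\sqrt n(\hat\theta-\theta_0)=O_P(1)$.*

*(b) If $\Phi\mapsto E\ell_t(\theta_0,\Phi)$ has a unique maximizer $\Phi_*$ on $K$, then $\hat\Phi\to\Phi_*$ almost surely and*
$$
\sqrt n(\hat\theta-\theta_0)\xrightarrow{d}N\big(0,\;J(\Phi_*)^{-1}V(\Phi_*)J(\Phi_*)^{-1}\big).
$$

*(c) If the process is EP-INGARCH(1,1) with $\Phi_0$ interior to $K$, then*
$$\sqrt n(\hat\xi-\xi_0)\xrightarrow{d}N(0,I_0^{-1}),\qquad I_0=\operatorname{Var}\,s_t(Y_t;\xi_0).$$
*The Fisher information $I_0$ is finite, positive definite and block diagonal in $(\theta,\Phi)$, with first block $J(\Phi_0)$.*

Choose $\varrho<1$ larger than $\max_\Theta\rho(A)$, and put
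$$W_t=1+\sum_{k\ge0}\varrho^k|Y_{t-1-k}|.$$
By Cauchy's integral formula, $A^k$ and its derivatives are $O(\varrho^k)$ uniformly on $\Theta$. Hence $\lambda_t(\theta)$ and its first two derivatives are bounded by $CW_t$. Stationarity gives $\lambda_t=\lambda_t(\theta_0)$. By Lemma 2.5 and convexity, we may fix $\delta>0$ with $Ee^{\delta W_t}<\infty$.

The bound (3) on second derivatives need not be integrable, so the usual Taylor expansion of the score is not available. We interpolate between (3) and (4) instead.

**Lemma 3.5.** *Under Assumption 3.1, there are $\gamma\in(0,1)$, a compact convex neighbourhood $U\subset\Theta$ of $\theta_0$, and stationary $\mathcal F_{t-1}$-measurable functions $H_t(y)$ such that, for $\xi,\xi'\in U\times K$,*
$$
|s_t(y;\xi)|\le H_t(y),\qquad|s_t(y;\xi)-s_t(y;\xi')|\le H_t(y)|\xi-\xi'|^\gamma.
$$
*Moreover, $\sum_yQ(y)H_t(y)^2\le Ce^{\delta W_t}$ for all $\theta\in U$ and $Q\in\mathcal C(\lambda_t(\theta))$.*

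*Proof.* The entries of $\theta_0$ are positive, so we may take $U=\{\theta:(1-\eta)\theta_0\le\theta\le(1+\eta)\theta_0\}$ with $\eta$ small. Write $\log p_t=c_\Phi+\sum_ih_i(y_i)$, where $h_i=\log\pi_{\lambda_{it}(\theta)}-b_i$. The gradient of $c_\Phi$ is bounded and Lipschitz with constant $C(1+|y|)$. It therefore suffices to treat one $h_i$ and then add the bounds.

Put $W=W_t$ and $\lambda^\pm=\lambda_{it}((1\pm\eta)\theta_0)$. On $U$ we have $\lambda^-\le\lambda_{it}(\theta)\le\lambda^+$, so $\pi_{\lambda_{it}(\theta)}(y)\ge e^{-\lambda^+}(\lambda^-)^y/y!$. By (4) and (3) respectively,
$$
|\nabla_\xi h_i(y)|\le E_1(y):=e^{C_1\sqrt W}\Big\{\frac{e^{\lambda^+}y!}{(\lambda^-)^y}\Big\}^{1/2},\qquad|\nabla_\xi h_i(y)|+|\nabla_\xi^2h_i(y)|\le E_2(y):=e^{C_1(y+W)},
$$
where $C_1$ does not depend on $\eta$. Thus, for any $\gamma\in(0,1)$, $\nabla_\xi h_i(y)$ is bounded and $\gamma$-Hölder with constant $2E_1^{1-\gamma}E_2^\gamma$.

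Let $\mu\in[\lambda^-,\lambda^+]$ and $x=e^{2C_1}(\lambda^+)^{1/\gamma}(\lambda^-)^{1-1/\gamma}$. Using $x^y/y!\le2^{-y}e^{2x}$, we obtain
$$
\begin{aligned}
\sum_y\pi_\mu(y)E_1^{2-2\gamma}E_2^{2\gamma}
&\le e^{2C_1\sqrt W+2\gamma C_1W+\lambda^+-\lambda^-}\sum_y\Big(\frac{x^y}{y!}\Big)^\gamma\\
&\le C_\gamma\exp\{2C_1\sqrt W+2\gamma C_1W+\lambda^+-\lambda^-+2\gamma x\}.
\end{aligned}\tag{16}
$$

Now $\lambda^\pm=\sum_k(1\pm\eta)^{k+1}z_k$, where $z_k$ is the $i$th entry of $A_0^k(\omega_0+B_0Y_{t-1-k})$. The function $(u,v)\mapsto u^{1/\gamma}v^{1-1/\gamma}$ is convex and homogeneous of degree one, and hence subadditive. Therefore
$$x\le e^{2C_1}\sum_kr^{k+1}z_k,\qquad r=(1+\eta)^{1/\gamma}(1-\eta)^{1-1/\gamma}\ge1+\eta.$$

Fix $r_0>1$ with $r_0\rho(A_0)<\varrho$, so that $\sum_k(k+1)r_0^{k+1}z_k\le C_2W$. If $r\le r_0$, then $x\le e^{2C_1}C_2W$ and $\lambda^+-\lambda^-\le2\eta C_2W$. The exponent in (16) is then at most $2C_1\sqrt W+C_3(\gamma+\eta)W$, with $C_3$ independent of $\gamma$ and $\eta$. Choose first $\gamma$ and then $\eta$ so small that $C_3(\gamma+\eta)<\delta$ and $r\le r_0$. ∎

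*Proof of Theorem 3.4.*

*Step 1: initial values.* The difference $\tilde\lambda_t(\theta)-\lambda_t(\theta)=A^{t-1}\{\tilde\lambda_1-\lambda_1(\theta)\}$ and its gradient are at most $C\varrho^tW_1\le CW_t$. By (3), replacing $\tilde\lambda_t$ by $\lambda_t$ changes the $t$th term of the log-likelihood and of its gradient by at most $\varrho^tW_1e^{C(|Y_t|+W_t)}$, uniformly in $\xi$. Integrability gives $|Y_t|+W_t=o(t)$ almost surely. These errors are therefore summable and may be ignored.

*Step 2: consistency.* By (3), $|\ell_t(\xi)|\le C(|Y_t|+W_t)^2$. The ergodic theorem for random continuous functions shows that $n^{-1}\sum_t\ell_t$ converges uniformly to $E\ell_t$, almost surely. Every limit point of $\hat\xi$ therefore maximizes $E\ell_t$.

The function $\log p_t(y;\theta,\Phi)-\log p_t(y;\theta_0,\Phi)$ is additive. Its conditional mean depends only on the conditional margins of $Y_t$, so it can be computed under $p_t(\cdot;\theta_0,\Phi)$. This gives
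$$
E\ell_t(\theta,\Phi)=E\ell_t(\theta_0,\Phi)-E\,\mathrm{KL}\{p_t(\cdot;\theta_0,\Phi)\,|\,p_t(\cdot;\theta,\Phi)\}.\tag{17}
$$
By Assumption 3.2, the expected divergence is positive for $\theta\ne\theta_0$. Hence $\hat\theta\to\theta_0$, and $\hat\Phi\to\Phi_*$ in case (b). In case (c), (11) shows that $\Phi_0$ is the unique maximizer.

*Step 3: the martingale part.* On $U\times K$, put
$$\zeta_t(\xi)=s_t(Y_t;\xi)-E\{s_t(Y_t;\xi)\mid\mathcal F_{t-1}\},\qquad G_n=n^{-1/2}\sum_{t\le n}\zeta_t.$$
By Lemma 3.5, $\zeta_t$ is $\gamma$-Hölder with the square-integrable constant $\bar H_t=H_t(Y_t)+E\{H_t(Y_t)\mid\mathcal F_{t-1}\}$. For $L>2E\bar H_t^2$, the event
$$\Omega_n=\Big\{\sum_{t\le n}\big[\bar H_t^2+E(\bar H_t^2\mid\mathcal F_{t-1})\big]\le Ln\Big\}$$
has probability tending to one.

Let $\Delta_t$ be a coordinate of $\zeta_t(\xi)-\zeta_t(\xi')$. As in Bercu and Touati (2008), the inequality $e^{x-x^2/2}\le1+x+x^2/2$ shows that
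$$\exp\Big\{u\sum_{t\le n}\Delta_t-\frac{u^2}2\sum_{t\le n}\big[\Delta_t^2+E(\Delta_t^2\mid\mathcal F_{t-1})\big]\Big\}$$
is a supermartingale for every real $u$. Consequently
$$
P\Big(\Omega_n,\ \Big|n^{-1/2}\sum_{t\le n}\Delta_t\Big|>x|\xi-\xi'|^\gamma\Big)\le2e^{-x^2/(2L)}.
$$
So $1_{\Omega_n}G_n$ has sub-Gaussian increments in the metric $|\xi-\xi'|^\gamma$, whose covering numbers grow polynomially. Dudley's entropy bound (van der Vaart and Wellner, 1996, Corollary 2.2.8) shows that $G_n$ is asymptotically equicontinuous. The central limit theorem for stationary ergodic martingale differences applies at each fixed $\xi$. In particular, $\sup|G_n|=O_P(1)$.

*Step 4: the predictable part.* Since $\sum_yp_t(y;\xi)s_t(y;\xi)=0$, integration along $\xi_u=\xi'+u(\xi-\xi')$ gives
$$
\sum_yp_t(y;\xi')s_t(y;\xi)=-I_t(\xi,\xi')(\xi-\xi'),\tag{18}
$$
where
$$
I_t(\xi,\xi')=\int_0^1\sum_ys_t(y;\xi)s_t(y;\xi_u)^\top p_t(y;\xi_u)\,du.
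$$
The matrix $I_t$ is continuous by (3) and bounded by $Ce^{\delta W_t}$ by Lemma 3.5. Its averages therefore converge uniformly to the continuous function $EI_t$. At $\xi=\xi'=(\theta_0,\Phi)$, the $\theta$-block of $EI_t$ is $J(\Phi)$. The same lemma shows that $V(\Phi)$ and $I_0$ are finite.

By (8), $E_p\{(\nabla_\lambda\log p)Y^\top\}$ is the identity matrix. Hence $\mathcal I$ is positive definite, and so is $J(\Phi)$ by Assumption 3.2.

*Step 5: conclusion.* Since $s_t^\theta$ is additive, its true conditional mean at $(\theta,\Phi)$ is the $\theta$-part of (18) with $\xi'=(\theta_0,\Phi)$. For large $n$, $\hat\theta$ is interior to $U$, and the likelihood equation for $\theta$ becomes
$$
\{J(\hat\Phi)+o_P(1)\}\sqrt n(\hat\theta-\theta_0)=G_n^\theta(\hat\xi)+o_P(1).
$$
As $J^{-1}$ is bounded on $K$, this proves (a). In case (b), $G_n^\theta(\hat\xi)=G_n^\theta(\theta_0,\Phi_*)+o_P(1)$, which converges in law to $N(0,V(\Phi_*))$.

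In case (c), (18) with $\xi'=\xi_0$ gives the conditional mean of the whole score. Hence
$$\{I_0+o_P(1)\}\sqrt n(\hat\xi-\xi_0)=G_n(\xi_0)+o_P(1)\xrightarrow{d}N(0,I_0).$$
By (8), $E_p(\nabla_\Phi\log p\mid Y_i)=0$. The $\Phi$-score is thus orthogonal to all additive functions, and $I_0$ is block diagonal. If $u^\top\nabla_\Phi\log p$ vanishes identically, differentiating (11) gives $u=0$. So the second block is also positive definite. ∎

**Remark 3.6.** The choice $K=\{0\}$ gives the independence quasi-likelihood of Fokianos et al. (2020). In case (c), additivity and (8) show that the covariance between $s_t^\theta(Y_t;\theta_0,0)$ and $s_t^\theta(Y_t;\xi_0)$ equals $J(0)$. The matrix Cauchy–Schwarz inequality then gives
$$J(\Phi_0)^{-1}\preceq J(0)^{-1}V(0)J(0)^{-1}.$$
Under the model, CML is therefore at least as precise as the quasi-likelihood estimator, and as precise as if $\Phi_0$ were known.

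Our last result shows that robustness forces the structure (2), with some interaction that is free of the means.

**Proposition 3.7.** *Let $q_\lambda\in\mathcal C(\lambda)$ be strictly positive, for $\lambda$ in a connected open set, with $\mathrm{KL}(q_\lambda|q_{\lambda'})=o(|\lambda'-\lambda|)$ as $\lambda'\to\lambda$. Suppose that $E_Q\log(q_{\lambda'}/q_\lambda)\le0$ for all $\lambda,\lambda'$ and all $Q\in\mathcal C(\lambda)$ that differ from $q_\lambda$ at finitely many points. Then $\log(q_{\lambda'}/q_\lambda)$ is additive for all $\lambda,\lambda'$.*

*Proof.* Fix $y$, and let $1_z$ be the unit mass at $z$. The signed measure $\nu=1_y-\sum_i1_{y_ie_i}+(d-1)1_0$ has zero margins. Put $\psi(\lambda)=\sum_z\nu(z)\log q_\lambda(z)$. Applying the hypothesis to $Q=q_\lambda\pm\varepsilon\nu$, with $\varepsilon>0$ small, gives
$$\varepsilon|\psi(\lambda')-\psi(\lambda)|\le\mathrm{KL}(q_\lambda|q_{\lambda'}).$$
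So $\psi$ has zero derivative everywhere and is constant. For $h=\log(q_{\lambda'}/q_\lambda)$, this says that $h(y)=\sum_ih(y_ie_i)-(d-1)h(0)$. ∎

For example, the law used by Liu (2012) has odds ratio $1+\phi/\{(\lambda_1-\phi)(\lambda_2-\phi)\}$ on $\{0,1\}^2$. For $\phi>0$ this depends on $\lambda$, so that likelihood lacks the property behind (17).

## 4 Concluding remarks

A mean-free real dependence parameter, Poisson conditional margins and the full open range of conditional correlation are compatible in every dimension. Under the assumptions of Section 3, the same model gives a likelihood that is efficient when it is correct and still estimates the dynamics at rate $\sqrt n$ when the dependence is wrong.

The results have three limits.

- Theorem 2.3(a) concerns correlation given the past, and the $\Phi$ that attains a given matrix depends on the conditional means. We have not determined the range of the unconditional correlation.
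- Robustness requires Poisson conditional margins, whereas the independence quasi-likelihood needs only correct conditional means.
- The functions $b_i$ must be computed numerically, for instance by iterative proportional fitting on the truncated table in the proof of Theorem 2.1. That table has $(N+1)^d$ cells. Our theorems concern the exact likelihood, and we report no numerical study.

Negative binomial margins, covariates and computation for large $d$ are natural next problems.

## References

Bercu, B. and Touati, A. (2008). Exponential inequalities for self-normalized martingales with applications. *Ann. Appl. Probab.* 18.

Carlier, G. and Laborde, M. (2020). A differential approach to the multi-marginal Schrödinger system. *SIAM J. Math. Anal.* 52.

Csiszár, I. (1975). I-divergence geometry of probability distributions and minimization problems. *Ann. Probab.* 3.

Cui, Y. and Zhu, F. (2018). A new bivariate integer-valued GARCH model allowing for negative cross-correlation. *TEST* 27.

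Debaly, Z. M. and Truquet, L. (2019). Stationarity and moment properties of some multivariate count autoregressions. arXiv:1909.11392.

Debaly, Z. M. and Truquet, L. (2021). Multivariate time series models for mixed data. arXiv:2104.01067.

Dempster, A. P. (1972). Covariance selection. *Biometrics* 28.

Douc, R., Doukhan, P. and Moulines, E. (2013). Ergodicity of observation-driven time series models and consistency of the maximum likelihood estimator. *Stochastic Process. Appl.* 123.

Eckstein, S. and Nutz, M. (2022). Quantitative stability of regularized optimal transport and convergence of Sinkhorn's algorithm. arXiv:2110.06798.

Ferland, R., Latour, A. and Oraichi, D. (2006). Integer-valued GARCH process. *J. Time Ser. Anal.* 27.

Fitzmaurice, G. M. and Laird, N. M. (1993). A likelihood-based method for analysing longitudinal binary responses. *Biometrika* 80.

Fokianos, K., Rahbek, A. and Tjøstheim, D. (2009). Poisson autoregression. *J. Amer. Statist. Assoc.* 104.

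Fokianos, K., Støve, B., Tjøstheim, D. and Doukhan, P. (2020). Multivariate count autoregression. *Bernoulli* 26.

Geenens, G. (2020). Copula modeling for discrete random vectors. *Depend. Model.* 8.

Ghosh, S. and Henderson, S. G. (2002). Chessboard distributions and random vectors with specified marginals and covariance matrix. *Oper. Res.* 50.

Hairer, M., Mattingly, J. C. and Scheutzow, M. (2011). Asymptotic coupling and a general form of Harris' theorem with applications to stochastic delay equations. *Probab. Theory Related Fields* 149.

Inouye, D. I., Ravikumar, P. and Dhillon, I. S. (2016). Square root graphical models. *Proc. ICML*.

Jung, R. C., Liesenfeld, R. and Richard, J.-F. (2011). Dynamic factor models for multivariate count data. *J. Bus. Econom. Statist.* 29.

Latour, A. (1997). The multivariate GINAR(p) process. *Adv. Appl. Probab.* 29.

Liu, H. (2012). *Some Models for Time Series of Counts*. PhD thesis, Columbia University.

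Medovikov, I., Panchenko, V. and Prokhorov, A. (2024). Efficient estimation of parameters in marginals in semiparametric multivariate models. arXiv:2401.17334.

Piancastelli, L. S. C., Barreto-Souza, W. and Ombao, H. (2020). Flexible bivariate INGARCH process with a broad range of contemporaneous correlation. arXiv:2011.08799.

Prokhorov, A. and Schmidt, P. (2009). Likelihood-based estimation in a panel setting: robustness, redundancy and validity of copulas. *J. Econometrics* 153.

Sei, T. and Yano, K. (2024). Minimum information dependence modeling. *Bernoulli* 30; arXiv:2206.06792.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.
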